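# A SHORT PROOF OF THE ORACLE INEQUALITY FOR TIME VARYING EXTREMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Durrieu, Grama, Pham and Tricot estimate the tail of a time varying distribution by a kernel weighted Pareto fit above a threshold. Their main theorem bounds the Kullback-Leibler loss of the fitted parameter by a stochastic error plus a $\chi^2$ modelling bias. We prove this theorem, under the same assumptions, by applying Markov's inequality at two deterministic points. The proof uses no auxiliary lemma and does not require any control of the random number of exceedances. It also gives a stronger result: the bound holds for finite samples with constant 1, the factor $\log n$ can be replaced by any sequence tending to infinity, and the bias $b$ can be replaced by $\log(1+b)$.

## 1. INTRODUCTION

In environmental monitoring, the first sign of a disturbance is often a change in the largest values of a signal. An oyster under stress, for example, closes its valves unusually fast. To follow such changes, Durrieu et al. (2013) fit a Pareto law to the observations that exceed a threshold and are close to a given time. Their estimator is a weighted relative of that of Hill (1975), and their main result is an oracle inequality for it (their Theorem 3.1). The method is developed further in Durrieu et al. (2015). All statement numbers and comparisons below refer to the 2013 preprint, which is the version we have consulted.

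The inequality extends Theorem 4.5 of Grama and Spokoiny (2008), which concerns unweighted i.i.d. observations. Grama and Jaunâtre (2018) give a bound of the same type in the Cox model. Other studies of the Hill estimator use regular variation, which is not assumed here: see Boucheron and Thomas (2015) for concentration inequalities, and Li and Peng (2026) for the limit theory of a kernel version under dependence.

The difficulty is that the estimator is a ratio whose denominator, the weighted number of exceedances, is random. The proof of Durrieu et al. (2013) has three parts. The first bounds the likelihood ratio of a fixed alternative, through Pareto models with change points (their Proposition 8.1). The second constructs two extremal alternatives for each possible integer part of the denominator and sums over these, up to $2n$ in all (Proposition 8.2). This sum is the source of the factor $\log n$. The third shows that the denominator concentrates around its mean (Lemma 8.5). We know of no simpler proof in the literature.

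We avoid the denominator altogether. A ratio lies on a given side of a fixed number when a certain sum of independent variables has a given sign, and the probability of that sign can be bounded directly. The sum over alternatives and the concentration lemma then disappear, and what is left of the first part takes two displays.

The ingredients are known. Expressing a deviation of an estimator through the sign of its estimating function is a classical device, used by Huber (1964) and, for exponential bounds, by Catoni (2012). The reduction to two alternatives is the method of Chernoff (1952). Polzehl and Spokoiny (2006) obtained the corresponding bound for weighted likelihood in a correctly specified exponential family with deterministic total weight; see also Theorem 2.2 in Spokoiny (2009). Taking the square root of the likelihood ratio, and handling the weights by concavity, are borrowed from the proof of Proposition 8.1 in Durrieu et al. (2013). Our contribution is to combine these ideas so that one exponential moment accounts for the misspecification and the random denominator at once.

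Section 2 recalls the model and the estimator. Section 3 states the results, and Section 4 comments on them. The complete proof is in the supplementary materials (Section 5) and relies on none of the works cited.

## 2. MODEL AND ESTIMATOR

The data are independent variables $X_{t_1},\dots,X_{t_n}$, recorded at times $0<t_1<\dots<t_n\le T$. The distribution function $F_{t_i}$ of $X_{t_i}$ is supported on $[x_0,\infty)$, $x_0\ge 0$, where it has a strictly positive density $f_{t_i}$.

For a positive threshold $\tau\ge x_0$ and a parameter $\theta>0$, the Pareto law $G_{\tau,\theta}$ has density

$$
g_{\tau,\theta}(x)=\frac{1}{\theta\tau}\Big(\frac{x}{\tau}\Big)^{-\frac1\theta-1},\qquad x>\tau. \tag{2.1}
$$

Replacing the tail of $F_{t_i}$ by this law gives the distribution $F_{t_i,\tau,\theta}$. Its density is $f_{t_i}$ on $[x_0,\tau]$ and $(1-F_{t_i}(\tau))\,g_{\tau,\theta}$ on $(\tau,\infty)$.

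Fix $t\in[0,T]$. A kernel $K$ with values in $[0,1]$ and a bandwidth $h>0$ determine the weights $W_{t,h}(t_i)=K((t_i-t)/h)$. No other property of $K$ will be used. The weighted quasi-likelihood estimator of $\theta$ is

$$
\hat\theta_{t,h,\tau}=\frac{1}{\hat n_{t,h,\tau}}\sum_{i=1}^n W_{t,h}(t_i)\,1_{\{X_{t_i}>\tau\}}\log\frac{X_{t_i}}{\tau},
\qquad
\hat n_{t,h,\tau}=\sum_{i=1}^n W_{t,h}(t_i)\,1_{\{X_{t_i}>\tau\}}. \tag{2.2}
$$

When $\hat n_{t,h,\tau}=0$, we set $\hat\theta_{t,h,\tau}=0$.

## 3. ASYMPTOTIC PROPERTIES

**3.1. Main results.** The loss is the Kullback-Leibler entropy between $G_{\tau,\mu}$ and $G_{\tau,\theta}$, namely

$$
\mathcal K(\mu,\theta)=\frac{\mu}{\theta}-1-\log\frac{\mu}{\theta}. \tag{3.1}
$$

We put $\mathcal K(0,\theta)=\infty$, so a sample without exceedances receives the worst possible loss. For equivalent laws $P$ and $Q$, let $\chi^2(P,Q)=\int\frac{dP}{dQ}\,dP-1$. The mean weighted number of exceedances and the total modelling bias are

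$$
\bar n_{t,h,\tau}=\sum_{i=1}^n W_{t,h}(t_i)\big(1-F_{t_i}(\tau)\big),
\qquad
d_{t,h,\tau,\theta}=\sum_{i=1}^n W_{t,h}(t_i)\,\chi^2(F_{t_i},F_{t_i,\tau,\theta}).
$$

As in Durrieu et al. (2013), we write $A_n=O_{\mathbb P}(B_n)$ when $\mathbb P(A_n\le cB_n)\to1$ for some fixed $c>0$. This is stronger than boundedness in probability of $A_n/B_n$.

The following is their main theorem, with the constant made explicit.

**Theorem 3.1.** *Let the thresholds $\tau_n\ge x_0$ and the bandwidths $h_n$ satisfy $\bar n_{t,h_n,\tau_n}\to\infty$. For every positive sequence $\{\theta_n\}$,*

$$
\mathcal K(\hat\theta_{t,h_n,\tau_n},\theta_n)
=O_{\mathbb P}\left(\frac{\log n}{\bar n_{t,h_n,\tau_n}}
+\frac{1}{\bar n_{t,h_n,\tau_n}}\sum_{i=1}^n W_{t,h_n}(t_i)\,\chi^2(F_{t_i},F_{t_i,\tau_n,\theta_n})\right) \tag{3.2}
$$

*as $n\to\infty$. The constant in $O_{\mathbb P}$ can be taken equal to $1$.*

*Proof.* The proof is given in Section 5.2. □

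The theorem is read off from a finite sample bound.

**Proposition 3.2.** *Fix $h$, $\tau$ and $\theta$, and write $\bar n=\bar n_{t,h,\tau}$ and $d=d_{t,h,\tau,\theta}$. If $\bar n>0$, then for every $y>0$,*

$$
\mathbb P\left(\mathcal K(\hat\theta_{t,h,\tau},\theta)>\frac{y}{\bar n}+\log\Big(1+\frac{d}{\bar n}\Big)\right)
\le 2\exp\Big(-\frac{\min(y,\bar n)}{4}\Big). \tag{3.3}
$$

*Proof.* The proof is given in Section 5.1. □

**3.2. Small modelling bias.** Since $y$ is free in (3.3), the sequence $\log n$ plays no special role.

**Theorem 3.3.** *Suppose that $\bar n_{t,h_n,\tau_n}\to\infty$ and that $d_{t,h_n,\tau_n,\theta_n}=O(y_n)$ for some sequence $y_n\to\infty$. Then*

$$
\mathcal K(\hat\theta_{t,h_n,\tau_n},\theta_n)=O_{\mathbb P}\left(\frac{y_n}{\bar n_{t,h_n,\tau_n}}\right).
$$

*Proof.* Take $y=y_n$ in (3.3) and use $\log(1+u)\le u$. □

For $y_n=\log n$, the assumption on the bias is condition C1 of Durrieu et al. (2013) at time $t$, and we recover their Theorem 3.2.

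The requirement $y_n\to\infty$ cannot be dropped. Take i.i.d. observations with law $G_{1,\theta}$, threshold $\tau=x_0=1$ and unit weights, so that $\bar n=n$ and $d=0$. By the central limit theorem, $2n\,\mathcal K(\hat\theta_{t,h,\tau},\theta)$ converges in law to a $\chi^2$ variable with one degree of freedom. Hence $\mathbb P(\mathcal K(\hat\theta_{t,h,\tau},\theta)\le c/n)$ does not tend to $1$ for any fixed $c$.

## 4. CONCLUDING REMARKS

*The method:* in the identity (5.1) below, the number of exceedances appears only as a non-negative factor in an expression whose sign is being tested. This is why it does not have to be enumerated or estimated, and why samples without exceedances need no separate bound.

*Theoretical results:* the oracle inequality is obtained with no added assumption. In particular, the bias need not be small, $\theta_n$ need not be bounded, and $\bar n_{t,h_n,\tau_n}$ may grow more slowly than $\log n$.

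*Adaptive estimator:* as in the original theorem, the threshold is deterministic. The separate results of Durrieu et al. (2013) on a data driven threshold use bounds that are uniform in $\tau$. We do not reprove them, and we make no claim about their logarithmic factor.

## 5. SUPPLEMENTARY MATERIALS

**5.1. Proof of Proposition 3.2.** We drop the indices $t,h,\tau$ and write $X_i=X_{t_i}$, $f_i=f_{t_i}$, $w_i=W_{t,h}(t_i)$, $p_i=1-F_{t_i}(\tau)>0$ and $\chi_i^2=\chi^2(F_{t_i},F_{t_i,\tau,\theta})$. If $d=\infty$, the event in (3.3) is empty. Otherwise, put $z=y/\bar n+\log(1+d/\bar n)>0$.

The continuous function $\mu\mapsto\mathcal K(\mu,\theta)$ decreases from $\infty$ to $0$ on $(0,\theta]$ and increases from $0$ to $\infty$ on $[\theta,\infty)$. It therefore equals $z$ at two points $\mu_-<\theta<\mu_+$. For $\mu\in\{\mu_-,\mu_+\}$, define

$$
\xi_\mu(x)=1\quad\text{if } x\le\tau,
\qquad
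\xi_\mu(x)=e^{-z}\,\frac{g_\mu(x)}{g_\theta(x)}\quad\text{if } x>\tau.
$$

Since $z=\mathcal K(\mu,\theta)$, formulas (2.1) and (3.1) give $\log\xi_\mu(x)=\big(\frac1\theta-\frac1\mu\big)\big(\log\frac x\tau-\mu\big)$ for $x>\tau$. Hence, by (2.2),

$$
S_\mu:=\sum_{i=1}^n w_i\log\xi_\mu(X_i)=\hat n\,\Big(\frac1\theta-\frac1\mu\Big)(\hat\theta-\mu). \tag{5.1}
$$

This holds also when $\hat n=0$, both sides being zero. If $\mathcal K(\hat\theta,\theta)>z$, then $\hat\theta<\mu_-$ or $\hat\theta>\mu_+$. So (5.1) gives

$$
\{\mathcal K(\hat\theta,\theta)>z\}\subseteq\{S_{\mu_-}\ge0\}\cup\{S_{\mu_+}\ge0\}. \tag{5.2}
$$

We bound the two events in the same way. As $F_{t_i}$ and $F_{t_i,\tau,\theta}$ agree below $\tau$, we have $\int_\tau^\infty f_i^2/(p_ig_\theta)\,dx=p_i+\chi_i^2$. The inequality $\sqrt{ab}\le(a+b)/2$ then yields

$$
\begin{aligned}
\mathbb E\sqrt{\xi_\mu(X_i)}-1
&=\int_\tau^\infty f_i\sqrt{e^{-z}g_\mu/g_\theta}\;dx-p_i\\
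&\le\frac12\int_\tau^\infty\Big(p_ig_\mu+e^{-z}\frac{f_i^2}{p_ig_\theta}\Big)dx-p_i
=\frac{e^{-z}(p_i+\chi_i^2)-p_i}{2}.
\end{aligned} \tag{5.3}
$$

We now apply, in turn, Markov's inequality to $e^{S_\mu/2}$ together with independence, Jensen's inequality (recall that $0\le w_i\le1$), and the bound $u\le e^{u-1}$ together with (5.3):

$$
\mathbb P(S_\mu\ge0)
\le\prod_{i=1}^n\mathbb E\big[\xi_\mu(X_i)^{w_i/2}\big]
\le\prod_{i=1}^n\Big(\mathbb E\sqrt{\xi_\mu(X_i)}\Big)^{w_i}
\le\exp\Big(\frac{e^{-z}(\bar n+d)-\bar n}{2}\Big). \tag{5.4}
$$

By the choice of $z$, the last exponent equals $-\frac{\bar n}{2}\big(1-e^{-y/\bar n}\big)$. This is at most $-\frac14\min(y,\bar n)$, because $1-e^{-u}\ge\frac{u}{1+u}\ge\frac12\min(u,1)$ for $u\ge0$. With (5.2), this proves (3.3). □

**5.2. Proof of Theorem 3.1.** For large $n$, apply (3.3) with $h=h_n$, $\tau=\tau_n$, $\theta=\theta_n$ and $y=\log n$. Since $\log(1+u)\le u$,

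$$
\mathbb P\left(\mathcal K(\hat\theta_{t,h_n,\tau_n},\theta_n)>\frac{\log n+d_{t,h_n,\tau_n,\theta_n}}{\bar n_{t,h_n,\tau_n}}\right)
\le2\exp\Big(-\frac{\min(\log n,\ \bar n_{t,h_n,\tau_n})}{4}\Big)\longrightarrow0 .
$$

This is (3.2) with constant $1$. □
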